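\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mf}{\mathcal{M}_{\mathrm{fin}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}

\begin{document}

\title[Entropic Martingale Transport]{Entropic Martingale Transport:\\ Limits of Potentials and a Gap in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

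\begin{abstract}
We study entropically regularized martingale optimal transport in $\R^d$ as the regularization vanishes. Costs are continuous, nonnegative and dominated by a sum of integrable functions of the single variables. The marginals are assumed to admit a martingale coupling of finite entropy that is equivalent to their product, which is exactly what is needed for the regularized problem to be finite and have Schr\"odinger potentials. We show that the static potentials are relatively compact in probability, modulo affine functions. If $d=1$, or if the target marginal has finite differential entropy, the regularized values converge to the martingale transport value and the cluster points of the potentials solve the dual problem. These results extend to finitely many periods. By contrast, for every $d\geq2$ there are compactly supported marginals, with absolutely continuous target, and a smooth cost for which the regularized values converge to a strictly larger limit.
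\end{abstract}

\keywords{Martingale Optimal Transport; Entropic Regularization; Schr\"odinger potentials}
\subjclass[2020]{60G42; 49Q22; 90C25}

\maketitle

\section{Introduction and Main Results}

Let $\mu,\nu$ be probability measures on $\R^d$ with finite first moments and let $P=\mu\otimes\nu$. We write $\M$ for the weakly compact set of martingale couplings, meaning couplings $\pi=\mu(dx)\pi_x(dy)$ of $\mu$ and $\nu$ such that $\pi_x$ has mean~$x$. We assume that $\M\neq\emptyset$ and, passing to an affine subspace if necessary, that $\nu$ is not concentrated on a hyperplane. The cost $c:\R^d\times\R^d\to\R$ is continuous and satisfies
\begin{equation}\label{eq:cost}
 0\le c(x,y)\le c_0(x)+c_1(y)
\end{equation}
for real-valued $c_0\in L^1(\mu)$ and $c_1\in L^1(\nu)$, so that $\pi\mapsto\int c\,d\pi$ is weakly continuous on~$\M$. For $\eps>0$, the entropic martingale transport problem is
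\begin{equation}\label{eq:EMOT}
 I_\eps:=\inf_{\pi\in\M}\int c\,d\pi+\eps H(\pi|P),
\end{equation}
where $H$ is relative entropy. It regularizes the martingale optimal transport problem $I_0:=\min_{\pi\in\M}\int c\,d\pi$ of \cite{BHP,BJ}, whose value is the lowest price of the option~$c$ among all models calibrated to $\mu$ and~$\nu$.

Let $\Mf=\{\pi\in\M:H(\pi|P)<\infty\}$. Our basic hypothesis is that
\begin{equation}\tag{A}\label{A}
 \text{some }\bar\pi\in\Mf\text{ is equivalent to }P.
\end{equation}
Under~\eqref{A}, the unique minimizer $\pi_\eps$ of~\eqref{eq:EMOT} satisfies
\begin{equation}\label{eq:density}
 \frac{d\pi_\eps}{dP}(x,y)=\exp\left(\frac{f_\eps(x)+g_\eps(y)+h_\eps(x)\cdot(y-x)-c(x,y)}{\eps}\right)
\end{equation}
for Borel functions $f_\eps,g_\eps:\R^d\to\R$ and $h_\eps:\R^d\to\R^d$, the \emph{Schr\"odinger potentials}; see Lemma~\ref{le:exist}. Conversely, an element of $\Mf$ of this form verifies~\eqref{A}, so no weaker hypothesis is possible. The potentials are unique up to the substitution
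\begin{equation}\label{eq:gauge}
 (f,g,h)\mapsto(f+\ell,\;g-\ell,\;h+\nabla\ell),\qquad\ell\text{ affine},
\end{equation}
and a choice of $\ell$ will be called a normalization.

We turn to the dual of the unregularized problem. To a triplet $(f,g,h)$ of finite Borel functions we associate the payoff
$$
 \xi(x,y)=f(x)+g(y)+h(x)\cdot(y-x)
$$
of static positions $f,g$ and a dynamic position~$h$. The triplet is a \emph{subhedge} if $\xi\le c$ at every point of a set $\X_0\times\Y_0$ with $\mu(\X_0)=\nu(\Y_0)=1$. Then $\int\xi\,d\pi\in[-\infty,\infty)$ is defined for all $\pi\in\M$, including those singular to~$P$. A subhedge is a \emph{dual optimizer} if
\begin{equation}\label{eq:dual}
 \inf_{\pi\in\M}\int\xi\,d\pi=I_0,
\end{equation}
which implies that $\xi=c$ a.s.\ under every optimal coupling. If $f,g$ are integrable, \eqref{eq:dual} is the usual condition $\int f\,d\mu+\int g\,d\nu=I_0$. Integrability cannot be required in general, even for $d=1$; see~\cite{BNT}. On the line, the integral in~\eqref{eq:dual} is nevertheless independent of~$\pi$, as in~\cite{BNT}. In higher dimensions it may depend on~$\pi$, and we do not assert otherwise for the optimizers found below.

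Without the martingale constraint, Nutz and Wiesel~\cite{NW} proved that Schr\"odinger potentials are strongly compact as $\eps\to0$ and accumulate only at dual optimizers. We ask to what extent regularization also recovers the price~$I_0$ and the optimal hedge in the martingale problem. Here even the convergence of the values is in question. It is immediate that
\begin{equation}\label{eq:Istar}
 I_\eps\downarrow I_*:=\inf_{\pi\in\Mf}\int c\,d\pi\;\ge\;I_0\qquad\text{as }\eps\downarrow0,
\end{equation}
but the standard ways of smoothing a coupling destroy the martingale property. Our main result is as follows.

\begin{theorem}\label{th:main}
Let \eqref{eq:cost} and \eqref{A} hold and let $\eps_n\to0$.
\begin{itemize}
\item[(a)] Along a subsequence and for a suitable normalization, $f_{\eps_n}$ converges in $\mu$-probability and $g_{\eps_n}$ converges in $\nu$-probability, to finite limits.
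\item[(b)] Whenever $f_{\eps_n}\to f$ and $g_{\eps_n}\to g$ in this sense, there is $h$ such that $(f,g,h)$ is a subhedge, and $\xi=c$ a.s.\ under every weak cluster point of $(\pi_{\eps_n})$.
\item[(c)] Suppose that at least one of the following holds:
\begin{itemize}
\item[(i)] $d=1$;
\item[(ii)] $\nu$ has finite differential entropy; i.e., $\nu=\rho\,dy$ with $\int\rho\log^+\rho\,dy<\infty$;
\item[(iii)] $\mu\{x:\pi_x\ge\kappa\nu\}>0$ for some $\pi\in\Mf$ and $\kappa>0$.
\end{itemize}
Then $I_\eps\to I_0$, the cluster points of $(\pi_{\eps_n})$ are optimal martingale couplings, and the triplet in~(b) is a dual optimizer. Under~(iii), the convergence in~(b) also holds in $L^1(\mu)$ and $L^1(\nu)$.
\end{itemize}
\end{theorem}

Condition~(iii) holds, for instance, if $\nu$ dominates a strict dilation of~$\mu$ in convex order (Remark~\ref{rk:dilation}). One might expect that the alternatives in~(c) are an artifact of the proof. Our second result shows that they are not: part~(c) holds without any of them precisely in dimension one, and~(ii) cannot be relaxed to absolute continuity.

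\begin{theorem}\label{th:gap}
For every $d\ge2$ there exist compactly supported $\mu,\nu$ satisfying~\eqref{A}, with $\nu$ absolutely continuous, and a smooth cost $0\le c\le1$, such that
$$
 \lim_{\eps\to0}I_\eps>I_0 .
$$
In particular, no cluster point of $(\pi_\eps)$ as $\eps\to0$ is an optimal martingale coupling.
\end{theorem}

Parts (a) and (b) of Theorem~\ref{th:main} still apply in this example. It therefore exhibits a martingale coupling which is concentrated on the contact set $\{\xi=c\}$ of a subhedge and yet fails to be optimal. In unconstrained transport with a bounded cost, a gap between $\lim I_\eps$ and $I_0$ requires a discontinuity of the cost; see \cite{BDK,NW} for that phenomenon.

The proof under~(ii) has two by-products. For Lipschitz costs it gives the rate $I_\eps-I_0\le d\,\eps\log(1/\eps)+O(\eps)$, familiar from the unconstrained case \cite{CPT,EN}. It also identifies the marginals for which~\eqref{eq:EMOT} is finite. For example, if $d=1$ and $\nu$ has finite differential entropy, then
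\begin{equation}\label{eq:log}
 \Mf\neq\emptyset\quad\Longleftrightarrow\quad\int\log(u_\nu-u_\mu)\,d\mu>-\infty,
\end{equation}
where $u_\mu(z)=\int|x-z|\,\mu(dx)$; see Corollary~\ref{co:criterion}.

Interest in~\eqref{eq:EMOT} comes from computation and from calibration. De~March~\cite{DMent} used it to solve multidimensional martingale transport problems numerically, and related entropy minimizations underlie the models of Henry-Labord\`ere~\cite{HL} and Guyon~\cite{Guyon}. For fixed~$\eps$, potentials on the line are constructed in~\cite{NWmart}, and \cite{KRW} proves exponential convergence of a martingale Sinkhorn algorithm under a strict convex order condition. The existence of merely measurable potentials under~\eqref{A} follows from classical arguments \cite{Csiszar,RT} and is included for completeness.

Regarding $\eps\to0$, the closest work is by Carlier, Malamut and Sylvestre~\cite{CMS}. In a compact setting and under a constraint qualification, they bound the dual variables, prove dual attainment and analyze entropic schemes. Chen, Xu and Zhang~\cite{CXZ} obtain convergence to martingale transport when marginal constraints are relaxed to a Wasserstein penalty. Here the marginals are matched exactly and the potentials need be neither bounded nor integrable. A related but distinct question is the continuity of $I_0$ in $(\mu,\nu)$. It fails for $d\ge2$ by an example of Br\"uckerhoff and Juillet~\cite{BrJ}, and Mattesini and Wiesel~\cite{MW} restore it under a condition similar to~(iii). For dual attainment at $\eps=0$ we refer to \cite{BNT,NST} on the line and to \cite{DMdual,GKL} for one period in~$\R^d$. To our knowledge, Theorem~\ref{th:main} is new in this generality, and the gap of Theorem~\ref{th:gap} has not been observed before.

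From~\cite{NW} we take the overall plan: extract limits in probability, improve an almost sure inequality to a pointwise one, and use Scheff\'e's lemma for $L^1$-convergence. The source of compactness is different. In place of equicontinuity, we use that $c-\xi_\eps$ is small in $L^1(\pi)$ for any almost optimal $\pi\in\Mf$, and that such a~$\pi$ is close to a finite mixture of product measures.

Section~\ref{se:aux} contains the tools for that argument and Section~\ref{se:approx} constructs martingale couplings of finite entropy. Theorems~\ref{th:main} and~\ref{th:gap} are proved in Sections~\ref{se:proof} and~\ref{se:gap}. Section~\ref{se:multi} treats several periods and path-dependent costs.

\section{Auxiliary Results}\label{se:aux}

We recall the entropy inequality $\int\phi\,d\pi\le H(\pi|Q)+\log\int e^\phi\,dQ$ for probabilities $\pi,Q$ and measurable $\phi\geq0$, as well as its consequence
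\begin{equation}\label{eq:entropyIneq}
 \pi(E)\log\frac1{Q(E)}\le H(\pi|Q)+\log2 .
\end{equation}
With a view to Section~\ref{se:multi}, the first two lemmas allow for a general first variable. Let $(\cZ,\lambda)$ be a Polish probability space, let $x:\cZ\to\R^d$ be Borel, and consider
\begin{equation}\label{eq:general}
 \xi_n(z,y)=F_n(z)+g_n(y)+h_n(z)\cdot(y-x(z))=:g_n(y)+\ell_{n,z}(y).
\end{equation}
A normalization subtracts an affine function from $g_n$ and adds it to every~$\ell_{n,z}$. Affine functions carry the norm $\|\ell\|=|\ell(0)|+|\nabla\ell|$.

\begin{lemma}\label{le:normalize}
If $(\xi_n)$ is bounded in $\lambda\otimes\nu$-probability, then $(g_n)$ is bounded in probability for some normalization, and for any such normalization so are $(F_n)$ and~$(h_n)$. The same is true with boundedness replaced by a.s.\ convergence to a finite limit.
\end{lemma}

\begin{proof}
There is an increasing, unbounded $\Psi\geq0$ with $C:=\sup_n\int\Psi(|\xi_n|)\,d(\lambda\otimes\nu)<\infty$. Pick $z_n$ with $\int\Psi(|\xi_n(z_n,\cdot)|)\,d\nu\le C$ and normalize so that $\ell_{n,z_n}=0$. Then $g_n=\xi_n(z_n,\cdot)$ is bounded in probability. As $\nu$ is not concentrated on a hyperplane, compactness of the unit sphere gives $\theta>0$ such that $\nu\{|\ell|\ge\theta\|\ell\|\}\ge\theta$ for all affine~$\ell$. Hence
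$$
 \theta\,\lambda\{z:\|\ell_{n,z}\|\ge M\}\le(\lambda\otimes\nu)\{|\xi_n-g_n|\ge\theta M\},
$$
which bounds $F_n$ and $h_n$. For the last assertion, take $z_n=z_0$ where $\xi_n(z_0,\cdot)$ converges $\nu$-a.s., and note that affine functions which converge $\nu$-a.s.\ converge in norm.
\end{proof}

The next lemma is the source of strong compactness. For a probability $\pi$, set
$$
 \osc_\pi(\xi_n):=\sup_{M>0}\,\limsup_{n,m\to\infty}\int|\xi_n-\xi_m|\wedge M\,d\pi .
$$

\begin{lemma}\label{le:compact}
Let $(F_n),(g_n),(h_n)$ be bounded in probability. Let $\mathcal Q$ be a set of probabilities $\pi\ll\lambda\otimes\nu$ with second marginal $\nu$ and $E_\pi[y|z]=x(z)$. If $\inf_{\pi\in\mathcal Q}\osc_\pi(\xi_n)=0$, then $(g_n)$ converges $\nu$-a.s.\ to a finite limit along a subsequence, and along that subsequence
$$
 \osc_\pi(F_n)\le\osc_\pi(\xi_n),\qquad\pi\in\mathcal Q.
$$
\end{lemma}

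\begin{proof}
Fix $\eta\in(0,1)$ and $\pi\in\mathcal Q$ with $\osc_\pi(\xi_n)<\eta^2$. There are $m$ and $K$ such that
$$
 E_n:=\{(z,y):|\xi_n-\xi_m|(z,y)>\eta\ \text{ or }\ \|\ell_{n,z}-\ell_{m,z}\|>K\}
$$
satisfies $\pi(E_n)\le2\eta$ for all $n\ge m$. Given a finite partition $(B_j)$ of $\R^d$ into sets of positive $\nu$-measure, let $\pi'=\sum_j\pi(\,\cdot\times B_j)\otimes\nu(\,\cdot\,|B_j)$. The density of $\pi'$ with respect to $\lambda\otimes\nu$ is the conditional expectation of the density of~$\pi$ given $z$ and the cell of~$y$. By martingale convergence, we can thus fix a partition with $\pi'(E)\le\pi(E)+\eta$ for all~$E$. As $\pi(\,\cdot\times B_j)/\nu(B_j)$ is a probability, for each $n\ge m$ there are points $z_j$ such that
$$
 \sum_j\nu\{y\in B_j:(z_j,y)\in E_n\}\le\pi'(E_n)\le3\eta .
$$
Therefore, outside a set of measure at most $3\eta$, the function $g_n$ is within $\eta$ of a member of
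$$
 \Big\{g_m+\sum\nolimits_j\1_{B_j}\ell_j:\ \ell_j\text{ affine},\ \|\ell_j\|\le K\Big\}.
$$
This family is compact in probability and does not depend on~$n$. Since $\eta$ was arbitrary, $(g_n)$ is totally bounded in the complete space $L^0(\nu)$, and the first claim follows.

Pass to an a.s.\ convergent subsequence and fix $\pi\in\mathcal Q$ and $M,K,L>0$. Let $Z=(\xi_n-\xi_m)-(g_n-g_m)$ and $A=\{|F_n-F_m|+|h_n-h_m|\le K\}$. On~$A$ we have $|Z|\le K(1+|y-x|)$ and $E_\pi[Z|z]=F_n-F_m$. Thus
\begin{align*}
 \int|F_n-F_m|\wedge M\,d\pi&\le M\pi(A^c)+\int_A|Z|\,d\pi\\
 &\le M\pi(A^c)+\int|\xi_n-\xi_m|\wedge L\,d\pi+\int|g_n-g_m|\wedge L\,d\nu\\
 &\qquad+\int\big(K(1+|y-x|)-L\big)^+d\pi .
\end{align*}
We conclude by sending $n,m\to\infty$, then $L\to\infty$, and then $K\to\infty$.
\end{proof}

We now return to $(\cZ,\lambda)=(\R^d,\mu)$ and write $\xi_\eps$ for the payoff of $(f_\eps,g_\eps,h_\eps)$.

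\begin{lemma}\label{le:exist}
Let \eqref{A} hold. Then \eqref{eq:EMOT} has a unique minimizer, of the form~\eqref{eq:density}, and the potentials are a.s.\ unique up to~\eqref{eq:gauge}. For every $\pi\in\Mf$ we have $\xi_\eps\in L^1(\pi)$ and
\begin{equation}\label{eq:slack}
 \lim_{\eps\to0}\int(c-\xi_\eps)^-\,d\pi=0,\qquad\limsup_{\eps\to0}\int|c-\xi_\eps|\,d\pi\le\int c\,d\pi-I_* .
\end{equation}
\end{lemma}

\begin{proof}
The minimizer $\pi_\eps$ exists by compactness and is unique by strict convexity. It minimizes $H(\,\cdot\,|R)$ over the convex set $\M$, where $dR\propto e^{-c/\eps}dP$. Csisz\'ar's inequality $H(\pi|R)\ge H(\pi|\pi_\eps)+H(\pi_\eps|R)$ from \cite[Theorem~2.2]{Csiszar} therefore gives
\begin{equation}\label{eq:pyth}
 \eps H(\pi|\pi_\eps)\le\int c\,d\pi+\eps H(\pi|P)-I_\eps,\qquad\pi\in\Mf .
\end{equation}
Taking $\pi=\bar\pi$ shows $\pi_\eps\sim P$. Define $\xi_\eps:=c+\eps\log(d\pi_\eps/dP)\in L^1(\pi_\eps)$. Suppose that $\psi\in L^\infty(\pi_\eps)$ annihilates the payoffs of all bounded triplets. Then $(1+t\psi)\pi_\eps\in\M$ for small $|t|$, and differentiating the objective at $t=0$ yields $\int\psi\,\xi_\eps\,d\pi_\eps=0$. By the Hahn--Banach theorem, $\xi_\eps$ is a limit of such payoffs in $L^1(\pi_\eps)$, hence $P$-a.s.\ along a subsequence, and Lemma~\ref{le:normalize} gives~\eqref{eq:density}. If a payoff vanishes $P$-a.s., fixing $x$ shows that $g$ is a.s.\ affine, and uniqueness follows.

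Let $\pi\in\Mf$. Since $\int e^{(c-\xi_\eps)^-/\eps}\,dP\le2$, the entropy inequality gives $\int(c-\xi_\eps)^-d\pi\le\eps(H(\pi|P)+\log2)$. Moreover, $c-\xi_\eps=\eps\log\frac{d\pi}{d\pi_\eps}-\eps\log\frac{d\pi}{dP}$ is $\pi$-integrable, with integral at most $\int c\,d\pi-I_\eps$ by~\eqref{eq:pyth}. This proves~\eqref{eq:slack}.
\end{proof}

The following is a one-variable form of \cite[Lemma~2.6]{NW}.

\begin{lemma}\label{le:version}
Given a Borel function $g$, let $\Y_0$ be the set of all $y$ such that $(y,g(y))$ lies in the support of $(\mathrm{id},g)_\#\nu$. Then $\nu(\Y_0)=1$. If $W$ is upper semicontinuous on an open set $O$ and $g\le W$ $\nu$-a.s.\ on~$O$, then $g\le W$ everywhere on $\Y_0\cap O$.
\end{lemma}

\begin{proof}
The set $\{(y,a)\in O\times\R:a>W(y)\}$ is open and null, so it misses the support.
\end{proof}

Let $J$ be the interior of $\conv(\spt\nu)$; it is contained in the convex hull of any set of full $\nu$-measure. Under~\eqref{A} we have $\mu(J)=1$, because $\mu$-a.e.\ point is the mean of a probability equivalent to~$\nu$. The second assertion of the next lemma is essentially due to \cite[Section~4]{BNT}.

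\begin{lemma}\label{le:price}
Let \eqref{A} hold and let $\zeta(x,y)=F(x)+G(y)+k(x)\cdot(y-x)$ be nonnegative on $\X_0\times\Y_0$, where $\mu(\X_0)=\nu(\Y_0)=1$. Then $\pi\mapsto\int\zeta\,d\pi\in[0,\infty]$ is weakly lower semicontinuous on~$\M$. If $d=1$, it is constant.
\end{lemma}

\begin{proof}
Fix $M,\eta>0$. By Lusin's and Tietze's theorems, $\zeta\wedge M$ agrees with a continuous $[0,M]$-valued function on a product of two compact sets, each of measure at least $1-\eta$. The integrals of the two functions differ by at most $2M\eta$ under any coupling. Thus $\pi\mapsto\int\zeta\wedge M\,d\pi$ is continuous, and the first claim follows.

Let $d=1$. We may assume $\X_0\subset J$ and $\Y_0\subset\bar J$. The convex, lower semicontinuous function $\chi(y)=\sup_{x\in\X_0}[-F(x)-k(x)(y-x)]$ satisfies $\chi\ge-F$ on $\X_0$ and $\chi\le G$ on~$\Y_0$. In particular it is finite on $J\cup\Y_0$. Up to a term of the form $\tilde k(x)(y-x)$, the function $\zeta$ is the sum of the nonnegative functions $(F+\chi)(x)$, $(G-\chi)(y)$ and
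$$
 \chi(y)-\chi(x)-\chi'_+(x)(y-x)=\int_J\big[(y-z)^+-(x-z)^+-\1_{z\le x}(y-x)\big]\,\chi''(dz).
$$
The last integrand is nonnegative. Integrating first against $\pi_x$ and then against~$\mu$, Tonelli's theorem yields
$$
 \int\zeta\,d\pi=\int(F+\chi)\,d\mu+\int(G-\chi)\,d\nu+\frac12\int_J(u_\nu-u_\mu)\,d\chi'',
$$
and the right-hand side does not involve~$\pi$.
\end{proof}

\section{Martingale Couplings with Finite Entropy}\label{se:approx}

Hypothesis~\eqref{A} is not assumed in this section. Define the \emph{width} of a probability $p$ on $\R^d$ with finite first moment by
$$
 w(p):=\inf_{|e|=1,\ a\in\R}\int|e\cdot y-a|\,p(dy).
$$
It is concave in $p$ and vanishes exactly when $p$ is concentrated on a hyperplane. We shall use the Slater-type condition that
\begin{equation}\tag{S}\label{S}
 \text{some }\hat\pi\in\M\text{ satisfies }\int\log^+\frac1{w(\hat\pi_x)}\,\mu(dx)<\infty .
\end{equation}

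\begin{lemma}\label{le:entropyGivesS}
If $\nu$ has finite differential entropy and $\Mf\ne\emptyset$, then \eqref{S} holds.
\end{lemma}

\begin{proof}
Let $\gamma(dy)\propto e^{-|y|}dy$ and $\hat\pi\in\Mf$. Then
$$
 \int H(\hat\pi_x|\gamma)\,\mu(dx)=H(\hat\pi|P)+H(\nu|\gamma)<\infty .
$$
If $r>w(p)$, Markov's inequality gives a slab $E=\{|e\cdot y-a|\le2r\}$ with $p(E)\ge1/2$, whereas $\gamma(E)\le C_dr$. By~\eqref{eq:entropyIneq}, $\log^+(1/w(p))\le2H(p|\gamma)+C_d'$.
\end{proof}

The next construction averages the kernel over small cells, in the spirit of the block approximation of~\cite{CDPS}; see also~\cite{CMS}. The resulting error in the mean is then removed by tilting a small multiple of~$\hat\pi$. As the tilt is linear in the error, it does not change the second marginal.

\begin{proposition}\label{pr:dense}
Let \eqref{S} hold. There is $C<\infty$ such that for every $\pi\in\M$ and every integer $N>4d$, some $\pi^N\in\M$ satisfies
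$$
 H(\pi^N|P)\le d\log N+C,\qquad W_1(\pi^N,\pi)\le C/N,
$$
where $W_1$ is the $1$-Wasserstein distance. In particular, $\Mf$ is weakly dense in~$\M$ and $I_*=I_0$. If $c$ is Lipschitz, then $I_\eps-I_0\le d\,\eps\log(1/\eps)+O(\eps)$.
\end{proposition}

\begin{proof}
Let $\delta=4d/N$ and let $k(x)$ be the least integer $k\ge0$ with $2^{-k}\le w(\hat\pi_x)$, so that $k\in L^1(\mu)$. Divide each set $\{k(\cdot)=k\}$ along the grid $2^{-k}N^{-1}\mathbb Z^d$, and call the pieces of positive measure cells. Under~$\mu$, the discrete variables $k(x)$ and $\lfloor x\rfloor$ have finite means, hence finite Shannon entropies. Given their values, there are at most $(2^kN)^d$ possible cells. Thus
\begin{equation}\label{eq:partition}
 \sum_A\mu(A)\log\frac1{\mu(A)}\le d\log N+C .
\end{equation}

Fix a cell $A$ of level $k$; its $\ell^1$-diameter is at most $\delta2^{-k}/4$. Let $\pi_A=\pi(A\times\cdot\,)/\mu(A)$ and define $\hat\pi_A$ likewise. Both have the same mean $b_A$ as $\mu(\,\cdot\,|A)$, and $w(\hat\pi_A)\ge2^{-k}$ by concavity. Hence the functional $\ell\mapsto\partial_i\ell$ has norm at most $2^k$ on the subspace of affine functions in $L^1(\hat\pi_A)$. By the Hahn--Banach theorem there is $\Phi_A:\R^d\to[-2^k,2^k]^d$ with $\int\ell\,\Phi_A\,d\hat\pi_A=\nabla\ell$ for all affine~$\ell$. Consequently,
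\begin{equation}\label{eq:tilt}
 q_A^v:=(1+v\cdot\Phi_A)\,\hat\pi_A,\qquad\|v\|_1\le2^{-k}/2,
\end{equation}
is a probability with mean $b_A+v$, and $q_A^v\le2\nu/\mu(A)$. Define
$$
 \pi^N_x:=(1-\delta)\pi_A+\delta\,q_A^{(x-b_A)/\delta},\qquad x\in A.
$$
This kernel has mean $x$ and its average over $A$ is $(1-\delta)\pi_A+\delta\hat\pi_A$. Therefore $\pi^N\in\M$. As $\pi_x^N\le2\nu/\mu(A)$, the entropy bound follows from~\eqref{eq:partition}.

The coupling $\sum_A\mu|_A\otimes\pi_A$ is within $W_1$-distance $\delta$ of~$\pi$. It differs from $\pi^N$ by $\delta$ times a difference of two couplings of $(\mu,\nu)$, and these have first moments bounded independently of~$N$. This gives the second bound. For the rate, take $\pi$ optimal and $N=\lceil1/\eps\rceil$.
\end{proof}

As in~\cite{BBST}, we call $(\mu,\nu)$ \emph{irreducible} if $\mu(A)\nu(B)>0$ implies $\pi(A\times B)>0$ for some $\pi\in\M$.

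\begin{corollary}\label{co:criterion}
(a) Let $\nu$ have finite differential entropy. Then $\Mf\ne\emptyset$ if and only if \eqref{S} holds, and \eqref{A} holds if and only if, in addition, $(\mu,\nu)$ is irreducible.

(b) For $d=1$, condition \eqref{S} is equivalent to $\int\log(u_\nu-u_\mu)\,d\mu>-\infty$.
\end{corollary}

\begin{proof}
(a) In view of the above, it only remains to derive~\eqref{A} from~\eqref{S} and irreducibility. Fix $N$. As $\M$ is stable under countable mixtures, some $\pi\in\M$ maximizes $\nu\{d\pi_A/d\nu>0\}$ for all cells~$A$ simultaneously. Irreducibility forces these maxima to equal one, and then $\pi^N\sim P$.

(b) The function $D=u_\nu-u_\mu$ is nonnegative, bounded and $2$-Lipschitz. Under~\eqref{S}, for $z$ in a cell $A$ of level~$k$,
$$
 D(z)\ge\int_A\Big(\int|y-z|\,\hat\pi_x(dy)-|x-z|\Big)\mu(dx)\ge\mu(A)\,2^{-k-1},
$$
so that $\log D\in L^1(\mu)$ by~\eqref{eq:partition}. Conversely, let $r=D/4$ and let $\mu'$ arise from $\mu$ by splitting each $x$ equally between $x\pm r(x)$. If $|x-z|\le r(x)$, then $D(z)\ge2r(x)$. Hence
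$$
 u_{\mu'}(z)-u_\mu(z)=\int(r(x)-|x-z|)^+\,\mu(dx)\le D(z).
$$
By Strassen's theorem there is a martingale kernel from $\mu'$ to~$\nu$. Composing the two kernels gives $\hat\pi\in\M$ with $w(\hat\pi_x)\ge r(x)$.
\end{proof}

\begin{remark}\label{rk:dilation}
Let $m$ be the common mean and suppose that for some $\kappa\in(0,1)$, the image of $\mu$ under $S(x)=m+(x-m)/(1-\kappa)$ is dominated by $\nu$ in convex order, with martingale kernel~$p$. Then $\pi_x=\kappa\nu+(1-\kappa)p_{S(x)}$ defines a martingale coupling with $w(\pi_x)\geq\kappa w(\nu)$, and $\pi^N\ge(1-\delta)\kappa P$. Thus both~\eqref{A} and condition~(iii) of Theorem~\ref{th:main} hold. This covers Gaussians with equal means whose covariances differ by a positive definite matrix.
\end{remark}

\section{Proof of the Main Result}\label{se:proof}

We abbreviate $f_n=f_{\eps_n}$, and similarly for $g_n,h_n,\xi_n$. Subsequences keep the index~$n$.

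\begin{proof}[Proof of Theorem~\ref{th:main}]
\textit{Step 1.} We prove~(a). By~\eqref{eq:slack}, the sequence $(\xi_n)$ is bounded in $L^1(\bar\pi)$, hence in $P$-probability. Lemma~\ref{le:normalize} provides a normalization for which $f_n,g_n,h_n$ are bounded in probability. Moreover, \eqref{eq:slack} shows that
\begin{equation}\label{eq:oscBound}
 \osc_\pi(\xi_n)\le2\Big(\int c\,d\pi-I_*\Big),\qquad\pi\in\Mf,
\end{equation}
and the right-hand side has infimum zero by~\eqref{eq:Istar}. Lemma~\ref{le:compact} with $\mathcal Q=\Mf$ yields a subsequence along which $g_n$ converges and $\osc_\mu(f_n)=0$. That is, $(f_n)$ is Cauchy in probability.

\smallskip
\textit{Step 2.} Now let $f_n\to f$ and $g_n\to g$ in probability. Pass to a subsequence converging a.s. By the theorem of Koml\'os~\cite{Komlos} for $L^1$-bounded sequences, the Ces\`aro means of a further subsequence of $(\xi_n)$ converge $\bar\pi$-a.s., and thus $P$-a.s., to a finite limit. The Ces\`aro means of $f_n,g_n$ still converge to $f,g$, so those of $h_n$ converge a.s.\ to some $h$, by Lemma~\ref{le:normalize}. Let $\xi$ be the payoff of $(f,g,h)$. Convexity, Fatou's lemma and~\eqref{eq:slack} give $\int(c-\xi)^-d\bar\pi=0$ and $\int|c-\xi|\,d\pi\le\int c\,d\pi-I_*$ for $\pi\in\Mf$. In other words, $\xi\le c$ $P$-a.s.\ and
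\begin{equation}\label{eq:lower}
 \int\xi\,d\pi\ge I_*
\end{equation}
for all $\pi\in\Mf$.

\smallskip
\textit{Step 3.} Let $\X_0$ be the set of $x$ with $\xi(x,\cdot)\le c(x,\cdot)$ $\nu$-a.s. Lemma~\ref{le:version} shows that $\xi\le c$ on $\X_0\times\Y_0$, so $(f,g,h)$ is a subhedge. By Lemma~\ref{le:price} for $\zeta=c_0(x)+c_1(y)-\xi$, the map $\pi\mapsto\int\xi\,d\pi$ is upper semicontinuous. Hence \eqref{eq:lower} holds on the weak closure of $\Mf$. A cluster point $\pi_0$ of $(\pi_{\eps_n})$ lies in that closure and satisfies $\int c\,d\pi_0\le\lim I_{\eps_n}=I_*$. It follows that $\xi=c$ $\pi_0$-a.s.\ and $\int c\,d\pi_0=I_*$, which proves~(b).

\smallskip
\textit{Step 4.} We claim that in each case of~(c), \eqref{eq:lower} holds for all $\pi\in\M$. Under~(i), the integral is independent of $\pi$ by Lemma~\ref{le:price}. Under~(ii), $\Mf$ is dense by Lemma~\ref{le:entropyGivesS} and Proposition~\ref{pr:dense}. If $\pi$ is as in~(iii), then $\xi\in L^1(\pi)$ implies $g\in L^1(\pi_x)$ for a.e.~$x$, and hence $g\in L^1(\nu)$. Then also $f(x)=\int(\xi-g)\,d\pi_x$ is $\mu$-integrable, and the integral of $\xi$ equals $\int f\,d\mu+\int g\,d\nu$ under every martingale coupling. This proves the claim, so that
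$$
 I_0\le I_*\le\inf_{\pi\in\M}\int\xi\,d\pi\le I_0 .
$$
Together with Steps 1 and~3, this gives all of~(c) except for the last sentence.

\smallskip
\textit{Step 5.} Let $\pi$ be as in~(iii). It suffices to find, within any subsequence, a further one converging in~$L^1$. We may thus assume that $f_n\to f$ and $g_n\to g$ a.s. Set
$$
 \sigma_n(x)=\int|c-\xi_n|\,d\pi_x,\qquad\sigma(x)=\int(c-\xi)\,d\pi_x .
$$
By~\eqref{eq:slack} and Step~4, $\limsup\int\sigma_n\,d\mu\le\int c\,d\pi-I_0=\int\sigma\,d\mu$. For a.e.~$x$ the following holds: along any subsequence with $h_n(x)\to v\in\R^d$, the functions $(c-\xi_n)(x,\cdot)$ converge $\pi_x$-a.s.\ to
$$
 s_x^v(y):=c(x,y)-f(x)-g(y)-v\cdot(y-x),
$$
and therefore
\begin{equation}\label{eq:fatou}
 \liminf\sigma_n(x)\ge\int|s^v_x|\,d\pi_x\ge\int s^v_x\,d\pi_x=\sigma(x).
\end{equation}
Thus $(\sigma-\sigma_n)^+\1_{|h_n|\le M}\to0$ a.s.\ for each~$M$. As $(h_n)$ is bounded in probability by Lemma~\ref{le:normalize}, dominated convergence gives $(\sigma-\sigma_n)^+\to0$ in $L^1(\mu)$. Consequently $\sigma_n\to\sigma$ in $L^1(\mu)$, and a.s.\ along a subsequence.

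Boundedness in probability also implies $\liminf|h_n|<\infty$ a.s. We can hence fix $x$ with $\pi_x\ge\kappa\nu$ and a further subsequence along which $h_n(x)\to v$ and $\sigma_n(x)\to\sigma(x)<\infty$. Then equality holds in~\eqref{eq:fatou}, and Scheff\'e's lemma shows $(c-\xi_n)(x,\cdot)\to s^v_x$ in $L^1(\pi_x)$. This gives $g_n\to g$ in $L^1(\pi_x)$, and so in $L^1(\nu)$. Finally, for a.e.~$x$,
$$
 f_n(x)-f(x)=\int(g-g_n)\,d\pi_x+\sigma(x)-\sigma_n(x)+2\int(c-\xi_n)^-d\pi_x ,
$$
and the right-hand side tends to zero in $L^1(\mu)$.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} does not assert convergence of~$h_n$. However, if $\pi\in\M$ satisfies $\xi=c$ a.s., then $h_n(x)\cdot(y-x)\to h(x)\cdot(y-x)$ in $\pi$-probability. Indeed, along subsequences we may assume that $f_n\to f$, $g_n\to g$ and $(c-\xi_n)^-\to0$ hold $P$-a.s. For a.e.~$x$, every cluster point $v$ of $h_n(x)$ then satisfies $s_x^v\ge0$ on~$\Y_0$, by Lemma~\ref{le:version}. Under $\pi_x$ we have $s_x^v(y)=(h(x)-v)\cdot(y-x)$, which has mean zero and must therefore vanish. The claim follows as $(h_n)$ is bounded in probability.
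\end{remark}

\section{A Gap in the Plane}\label{se:gap}

The example consists of an infinite strip of triangles. A gain in cost can be realized at the first edge of the strip, but the martingale constraint then forces a corresponding change at every later edge. Near one corner of each triangle we place a cluster of atoms which makes that change expensive in terms of entropy. A perturbation finally ensures~\eqref{A}.

\begin{proof}[Proof of Theorem~\ref{th:gap}]
It suffices to treat $d=2$. For $d>2$, take the product of $\mu$ with $\delta_0$ and of $\nu$ with the uniform law on $[-1,1]^{d-2}$; this changes neither $I_\eps$ nor~$I_0$ and preserves~\eqref{A}. Until Step~4 we work with finite measures that are not normalized.

\smallskip
\textit{Step 1: Two martingale measures.}
For $k\ge0$, let
$$
 m_k=2^{-k},\qquad v_k=2^{-k}(1,(-1)^k),\qquad L_k(p,q)=2^{1-k}-3p+(-1)^kq .
$$
Then $L_k(v_j)$ is negative for $j<k$, zero for $j\in\{k,k+1\}$, and positive for $j>k+1$. The triangle $\triangle=\conv\{0,v_0,v_1\}$ is the union of the origin and the triangles
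$$
 \triangle_k:=\conv\{v_{k-1},v_k,v_{k+1}\}=\triangle\cap\{L_{k-1}\ge0\ge L_k\},\qquad k\ge1 .
$$
Let $\alpha_k,\beta_k,\gamma_k$ be the barycentric coordinates in $\triangle_k$ belonging to $v_{k-1},v_k,v_{k+1}$. For $k\ge1$, set
$$
 u_k=\tfrac23v_k+\tfrac13v_{k+1},\qquad\tau_k=\tfrac32m_k\delta_{u_k},\qquad\eta_k=10^{-k},\qquad N_k=\lceil e^{4^k}\rceil .
$$
The cluster $C_k$ consists of the $N_k$ interior points of $\triangle_k$ with
$$
 (\beta_k,\gamma_k)=\big(\eta_k^{\,j+1},\ \eta_k^{\,N_k+2-j}\big),\qquad j=1,\dots,N_k .
$$
Let $\rho_k$ be the uniform measure on $C_k$ with total mass $m_{k-1}$. Let $b_k(z,\cdot)$ be the probability on the vertices of $\triangle_k$ with mean~$z$, and let $\rho_k'=\int b_k(z,\cdot)\,\rho_k(dz)$. Note that $\rho_k'\ge\frac12m_{k-1}\delta_{v_{k-1}}$. The barycenter $x_k$ of $\rho_k+\tau_k$ is interior to $\triangle_k$ and not in~$C_k$. Define the martingale measure
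$$
 \pi^0=\sum_{k\ge1}\Big[\delta_{x_k}\otimes(\rho_k+\tau_k)+\rho_k(dz)\,b_k(z,dy)\Big].
$$
Let $\mu^0,\nu^0$ be its marginals and $\X,\Y$ their sets of atoms. These sets accumulate only at the origin.

For $k\ge1$, the signed measure $\omega_k=m_k\delta_{v_k}+m_{k+1}\delta_{v_{k+1}}-\tau_k$ annihilates affine functions. With $\omega_0=0$, let
$$
 \pi^1=\sum_{k\ge1}\Big[\delta_{x_k}\otimes\big(\rho'_k+\tau_k+\tfrac12(\omega_k-\omega_{k-1})\big)+\rho_k(dz)\,\delta_z(dy)\Big].
$$
The mass at $v_k$ cancels in $\omega_k-\omega_{k-1}$ for $k\ge2$, so that $\omega_k-\omega_{k-1}\ge-\tau_k-m_{k-1}\delta_{v_{k-1}}$ for all $k\geq1$. Hence $\pi^1$ is a nonnegative martingale measure. By telescoping, its marginals are again $\mu^0,\nu^0$.

\smallskip
\textit{Step 2: A family of perturbations.}
Every $x\in\X$ is interior to~$\triangle$. Thus, for each $(x,y)\in\X\times\Y$, there is a finitely supported probability $p$ on~$\Y$ with mean $x$ and $p\{y\}>0$. Enumerate the resulting measures $\delta_x\otimes p$ as $\Gamma_1,\Gamma_2,\dots$. Fix disjoint closed discs $B_y$ centered at $y\in\Y$, with radii $0<R_y\le|y|/10$.

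Consider parameters $a_i\in[0,2^{-i}]$ and $r_y\in[0,R_y]$. Let $\mu^a$ be the first marginal of $\pi^0+\sum_ia_i\Gamma_i$. Let $\nu^{a,r}$ arise from its second marginal by spreading each atom $y$ uniformly over the disc of radius $r_y$ around~$y$. For a martingale measure $\pi$ with marginals $\mu^a,\nu^{a,r}$, we define
$$
 t_k=\frac{\pi(\triangle_{k+1}\times B_{u_k})}{\frac32m_k},\qquad D_k=\bigcup_{z\in C_k}\{z\}\times B_z .
$$
For $k\ge2$, let $U_k=\{\max(L_{k-1},L_k,L_{k+1})\ge0\}$. We call $r_y$ \emph{$k$-relevant} if $B_y$ meets~$U_k$. We call $a_i$ $k$-relevant if $\Gamma_i$ charges a pair $(x,y)$ such that $x\in U_k$ or $B_y$ meets~$U_k$. For $(p,q)\in\triangle\setminus\{0\}$ we have $L_k\le2^{1-k}-p$ on the disc of radius $|(p,q)|/10$ around that point. Therefore each parameter is $k$-relevant for only finitely many~$k$.

\smallskip
\textit{Step 3: Propagation along the strip.}
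Fix $k\ge2$ and suppose that all $k$-relevant parameters vanish. We claim that every $\pi$ as above satisfies
\begin{equation}\label{eq:chain}
 t_k\ge t_{k-1}-2\eta_k,\qquad\pi(D_k)\ge(t_{k-1}-2\eta_k)\,m_{k-1}.
\end{equation}
The marginals of $\pi$ agree with $\mu^0,\nu^0$ on~$U_k$, and the second one agrees with $\nu^0$ on every disc meeting~$U_k$. Let $j\in\{k-1,k,k+1\}$. The function $L_j^+$ vanishes outside $U_k$ and is affine on each triangle of the strip, while $\pi^0$ moves mass only within these triangles. Hence $L_j^+$ has the same integral under both marginals of~$\pi$. By the equality case in Jensen's inequality, $\pi$ moves no mass strictly across the line $\{L_j=0\}$.

It follows that mass starting in $\triangle_k$ stays in $\triangle_k$, that $C_k$ receives mass only from~$\triangle_k$, and that $u_k$ receives mass only from $\triangle_k\cup\triangle_{k+1}$. Thus $\sigma:=\pi(\triangle_k\times\cdot\,)-\rho_k$ is a nonnegative measure on $\{v_{k-1},v_k,v_{k+1},u_{k-1},u_k\}$ with
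$$
 \sigma\{u_{k-1}\}=\tfrac32m_{k-1}t_{k-1},\qquad\sigma\{u_k\}=\tfrac32m_k(1-t_k).
$$
By the martingale property, $\sigma$ and $\rho_k+\tau_k$ agree on affine functions. We have $\beta_k(u_{k-1})=\frac13$ and $\beta_k(u_k)=\frac23$, so testing with $\beta_k$ gives
$$
 m_kt_{k-1}+m_k(1-t_k)\le m_k+\eta_km_{k-1}.
$$
This is the first part of~\eqref{eq:chain}. Testing with $\alpha_k$ gives
\begin{equation}\label{eq:corner}
 \sigma\{v_{k-1}\}\le(1-t_{k-1})\,m_{k-1}.
\end{equation}
Now let $z\in C_k$. Every $y\in\Y\cap\triangle_k$ other than $z$ and $v_{k-1}$ satisfies $\beta_k(y)\ge\beta_k(z)/\eta_k$ or $\gamma_k(y)\ge\gamma_k(z)/\eta_k$. The kernel $\pi_z$ has mean~$z$ and lives on~$\triangle_k$, so Markov's inequality gives $\pi_z\{z,v_{k-1}\}\ge1-2\eta_k$. Summing over $z$ yields $\pi(D_k)\ge(1-2\eta_k)m_{k-1}-\sigma\{v_{k-1}\}$, and \eqref{eq:corner} completes the proof of~\eqref{eq:chain}.

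Next, there is $\theta_k\in(0,1/N_k]$ such that \eqref{eq:chain} holds with $3\eta_k$ in place of $2\eta_k$ as soon as
\begin{equation}\label{eq:small}
 a_i\le\theta_k2^{-i}\ \text{ and }\ r_y\le\theta_kR_y\quad\text{for all $k$-relevant parameters.}
\end{equation}
Otherwise, take counterexamples with $\theta_k\to0$. Along a subsequence, the parameters converge coordinatewise and the measures converge weakly, to a martingale measure for which all $k$-relevant parameters vanish. Each set $\{x\}\times B_y$ is open and closed in the compact set $(\X\cup\{0\})\times(\bigcup_yB_y\cup\{0\})$. Hence $t_{k-1}$, $t_k$ and $\pi(D_k)$ pass to the limit, contradicting~\eqref{eq:chain}.

\smallskip
\textit{Step 4: Conclusion.}
Let $\Lambda(x,y)=\log^+\big(1/\max(\mu^0\{x\},\nu^0\{y\})\big)$. The $k$th summand of $\pi^0$ has mass $O(2^{-k})$ and only charges pairs in which $x=x_k$ or $y$ is a vertex of~$\triangle_k$. On those pairs $\Lambda=O(k)$, so $\int\Lambda\,d\pi^0<\infty$. By Step~2, we can choose all parameters strictly positive, with~\eqref{eq:small} for every $k\ge2$ and with $\sum_ia_i\int\Lambda\,d\Gamma_i<\infty$. Let $Z\geq1$ be the total mass of~$\mu^a$ and set
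$$
 \mu=\mu^a/Z,\qquad\nu=\nu^{a,r}/Z .
$$
These are compactly supported and $\nu$ is absolutely continuous. Spreading and normalizing $\pi^0+\sum_ia_i\Gamma_i$ gives a martingale coupling $\bar\pi$ whose $P$-density on $\{x\}\times B_y$ is a constant in $(0,Ze^{\Lambda(x,y)}]$. Thus \eqref{A} holds.

Let $\pi/Z\in\Mf$. Since $3\sum_{k\ge2}\eta_k=1/30$, Step~3 shows that
$$
 \pi(D_k)\ge(t_1-1/30)\,2^{1-k},\qquad k\ge2 .
$$
On the other hand, $P(D_k)\le\max_{z\in C_k}\mu\{z\}\le2/N_k$ by~\eqref{eq:small}, so \eqref{eq:entropyIneq} gives $\pi(D_k)=O(4^{-k})$. We conclude that $t_1\le1/30$ on all of~$\Mf$. In contrast, spreading $\pi^1+\sum_ia_i\Gamma_i$ yields a martingale measure with the same marginals and $t_1\ge1/2$.

Choose a smooth $c$ with values in $[0,1]$ which vanishes on $(\X\cap\triangle_2)\times B_{u_1}$ and equals one on all other sets $\{x\}\times B_y$. The cost of $\pi/Z$ is then $1-3t_1/(4Z)$, and therefore
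$$
 I_*-I_0\ge\frac3{4Z}\Big(\frac12-\frac1{30}\Big)>0 .
$$
Every cluster point of $(\pi_\eps)$ has cost $I_*$, which completes the proof.
\end{proof}

\section{Multiperiod Martingale Transport}\label{se:multi}

Consider marginals $\mu_0,\dots,\mu_T$ on $\R^d$ with finite first moments, none of $\mu_1,\dots,\mu_T$ being concentrated on a hyperplane. Now $P=\mu_0\otimes\dots\otimes\mu_T$ and $\M$ is the set of laws of martingales $(X_0,\dots,X_T)$ with these marginals. The cost is continuous on $(\R^d)^{T+1}$ with $0\le c\le\sum_tc_t(x_t)$ for real-valued $c_t\in L^1(\mu_t)$. Payoffs take the form
$$
 \xi=\sum_{t=0}^Tf^t(x_t)+\sum_{t=0}^{T-1}h^t(x_0,\dots,x_t)\cdot(x_{t+1}-x_t),
$$
and a subhedge satisfies $\xi\le c$ everywhere on a product of sets of full measure. The definitions of $I_\eps$, $I_*$, $\Mf$, hypothesis~\eqref{A} and dual optimizers are as before.

\begin{theorem}\label{th:multi}
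Let \eqref{A} hold and let $\eps_n\to0$.
\begin{itemize}
\item[(a)] The minimizer $\pi_\eps$ has $P$-density $e^{(\xi_\eps-c)/\eps}$ for a payoff~$\xi_\eps$. Along a subsequence and for a suitable normalization, each static potential $f^t_{\eps_n}$ converges in $\mu_t$-probability to a finite limit.
\item[(b)] Suppose that $d=1$ or that $\mu_1,\dots,\mu_T$ have finite differential entropy. Then $I_\eps\to I_0$, and any limit $(f^0,\dots,f^T)$ as in~(a) is the static part of a dual optimizer.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Step 1.} Let $\xi^t$ be the part of a payoff that involves only $x_0,\dots,x_t$. With $z=(x_0,\dots,x_{t-1})$,
$$
 \xi^t(z,y)=\xi^{t-1}(z)+f^t(y)+h^{t-1}(z)\cdot(y-x_{t-1})
$$
is of the form~\eqref{eq:general}, and a normalization moves an affine function from $f^t$ to~$f^{t-1}$. Applying Lemma~\ref{le:normalize} for $t=T,\dots,1$ extends its conclusions to all $f^t$ and~$h^t$. The proof of Lemma~\ref{le:exist} then gives the form of the density as well as \eqref{eq:slack} and~\eqref{eq:oscBound}. Next, apply Lemma~\ref{le:compact} for $t=T,\dots,1$, with $\mathcal Q$ the set of laws of $(X_0,\dots,X_t)$ under~$\Mf$. Each application yields convergence of $f^t_n$ along a subsequence and passes the bound~\eqref{eq:oscBound} from $\xi^t_n$ to $\xi^{t-1}_n$. At the end, $\xi_n^0=f_n^0$ is Cauchy in probability, which proves~(a).

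Given limits $f^t$, the Ces\`aro argument in Section~\ref{se:proof} yields a payoff $\xi$ with these static parts such that $\xi\le c$ $P$-a.s.\ and \eqref{eq:lower} holds on~$\Mf$.

\smallskip
\textit{Step 2.} We modify the dynamic part to obtain a subhedge. Let $J_t$ be the interior of $\conv(\spt\mu_t)$ and $J_{T+1}=\R^d$. Let $\X_t$ be the intersection of $J_{t+1}$ with the set provided by Lemma~\ref{le:version} for $(f^t,\mu_t)$; it has full measure by~\eqref{A}. Set $W_T=c$ and, for $z=(x_0,\dots,x_t)$ with $x_t\in J_{t+1}$,
$$
 W_t(z)=\inf_p\int\big[W_{t+1}(z,y)-f^{t+1}(y)\big]\,p(dy)\in[-\infty,\infty),
$$
where $p$ runs over the finitely supported probabilities on $\X_{t+1}$ with mean~$x_t$. A small change in that mean can be achieved by mixing $p$, with small weight, with a probability on a fixed finite subset of~$\X_{t+1}$. Thus $W_t$ is upper semicontinuous, by backward induction. If $\xi^{t+1}\le W_{t+1}$ a.s., then for a.e.~$z$ this inequality holds at all $y\in\X_{t+1}$, by Lemma~\ref{le:version}, and integrating against $p$ gives $\xi^t\le W_t$ a.s. We arrive at $f^0\le W_0$ on~$\X_0$.

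The value $W_t(z)$ is that of a convex envelope at an interior point of its domain. If it is finite, the envelope has a subgradient $\tilde h^t(z)$ there:
$$
 W_t(z)+\tilde h^t(z)\cdot(y-x_t)+f^{t+1}(y)\le W_{t+1}(z,y),\qquad y\in\X_{t+1}.
$$
By forward induction, $W_t$ is finite on $\X_0\times\dots\times\X_t$ for all~$t$. By upper semicontinuity, it suffices to impose the displayed inequality for countably many~$y$, dense in the graph of $f^{t+1}|_{\X_{t+1}}$, so the subgradient of least norm is Borel. Summing over~$t$ shows that the payoff $\tilde\xi$ with components $f^t,\tilde h^t$ is a subhedge.

\smallskip
\textit{Step 3.} Let $\chi_T=0$ and let $\chi_t$ be the convex envelope of the restriction of $\chi_{t+1}+c_{t+1}-f^{t+1}$ to~$\X_{t+1}$. By induction $W_t\le\sum_{s\le t}c_s(x_s)+\chi_t(x_t)$, so $\chi_t$ is finite on $J_{t+1}$ and has a Borel subgradient $\chi_t'$ there. The function $\zeta_0=\chi_0+c_0-f^0$ is nonnegative on~$\X_0$, and
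$$
 \zeta_{t+1}(x,y)=(\chi_{t+1}+c_{t+1}-f^{t+1})(y)-\chi_t(x)-\chi'_t(x)\cdot(y-x)
$$
is nonnegative on $\X_t\times\X_{t+1}$. The sum $\zeta=\zeta_0(x_0)+\sum_{t\geq1}\zeta_t(x_{t-1},x_t)$ differs from $\sum_tc_t-\tilde\xi$, and from $\sum_tc_t-\xi$, by a martingale transform. A martingale transform whose terminal value has an integrable negative part is a martingale~\cite{JS}. Hence two nonnegative random variables that differ by a martingale transform have the same expectation. We obtain
$$
 \int\tilde\xi\,d\pi=\sum_t\int c_t\,d\mu_t-\int\zeta\,d\pi,\qquad\pi\in\M,
$$
and this equals $\int\xi\,d\pi\ge I_*$ if $\pi\in\Mf$. Lemma~\ref{le:price}, applied to each $\zeta_t$ with $t\geq1$, shows that the expression is upper semicontinuous in~$\pi$, and constant if $d=1$. As in Step~4 of Section~\ref{se:proof}, this proves~(b) for $d=1$ and reduces the other case to the density of~$\Mf$.

\smallskip
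\textit{Step 4.} In that case each pair $(\mu_t,\mu_{t+1})$ satisfies~\eqref{S}, by Lemma~\ref{le:entropyGivesS}. For each $t<T$, form the cells and the measures~\eqref{eq:tilt} with $\delta=4d/N$. Fix $\pi\in\M$ and let $Q_t$ be the list of the cells visited at times $0,\dots,t$. We construct a process $X'$ together with a switch, starting from $X'_0\sim\mu_0$ with the switch on. Suppose that $X'_t$ lies in the cell~$A$, and let $b$ be $E_\pi[X_t|Q_t]$ evaluated at the list of cells visited by~$X'$.
\begin{itemize}
\item If the switch is on, then with probability $1-\delta$ it stays on and $X'_{t+1}$ is drawn from $\pi(X_{t+1}\in\cdot\,|Q_t)$. With probability $\delta$ it is turned off and $X'_{t+1}$ is drawn from $q_A^v$ with $v=b-b_A+(X'_t-b)/\delta$.
\item If the switch is off, it stays off and $X'_{t+1}$ is drawn from $q_A^v$ with $v=X_t'-b_A$.
\end{itemize}
The bound on the diameter of $A$ makes both choices of $v$ admissible, and in both cases $X'_{t+1}$ has conditional mean~$X'_t$. By induction, $(Q_{t-1},X'_t)$ has its law under $\pi$ given that the switch is on at time~$t$, and $X'_t\sim\mu_t$ given that it is off. Indeed, $q_A^v$ is affine in $v$, and $v$ is centered given $A$ and the state of the switch. Hence the law $\pi^N$ of $X'$ lies in~$\M$.

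Given the past and the switch, the law of $X'_{t+1}$ is at most $2\mu_{t+1}/\pi(Q_t)$ in the first case and at most $2\mu_{t+1}/\mu_t(A)$ in the second. The chain rule and convexity bound $H(\pi^N|P)$ by $T\log2$ plus the sum of the Shannon entropies of $Q_0,\dots,Q_{T-1}$ under~$\pi$, which are finite by~\eqref{eq:partition}. Finally, the switch stays on throughout with probability $(1-\delta)^T$ and the cells have diameter at most~$\delta$. Thus $\pi^N\to\pi$ weakly as $N\to\infty$.
\end{proof}

\end{document}
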